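\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hone}{$(\mathbf{H}_1)$}
\newcommand{\Htwo}{$(\mathbf{H}_2)$}

\title{\LARGE\bf A Universal Pointwise Feedback for Finite-Time Stabilization of a Class of Linear Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a large class of linear parabolic systems can be stabilized in finite time without a coercive control operator and without a model. Given only a time $T$ and the numbers of input and output channels, we construct one linear time-varying feedback in which the control at a point is a combination of earlier measurements at the same point. It brings to rest at time $T$, with a bounded control, every system in Hilbert space that has an analytic semigroup, an impulse response with self-adjoint entries, and costs of null control and of final-state observation at most $\exp(\tau^{-\beta})$ in small time $\tau$, for some $\beta$. One example is the heat equation with an unknown bounded potential, sensed and actuated on an arbitrary open part of the domain or of its boundary. For constant-coefficient reaction--diffusion systems sensed and actuated on a common open set, the feedback succeeds if and only if the Kalman controllability and observability conditions hold on every eigenmode. When they fail, no output feedback succeeds. These results concern unperturbed systems and exact measurements, and we give no bound on the gains.
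\end{abstract}

\section{Introduction}
The subject of this paper is how much a controller must know in order to bring a parabolic system to rest in finite time. Fenza, Labbadi and Ouzahra \cite{FLO} studied two laws that know very little: a sign feedback for the heat equation, and the feedback $-\|B^*y\|^{-\mu}B^*y$ for dissipative systems in Hilbert space. Neither involves the generator. The first is also \emph{pointwise}, since the control at $x$ uses only the measurement at $x$. In exchange, the actuator must vanish nowhere, or $BB^*$ must be coercive. We ask whether a pointwise law that ignores the model can still succeed when the control acts on a small region or on a few components.

Finite-time stability of continuous autonomous systems in finite dimension is analyzed in \cite{BB}, and homogeneous designs in Hilbert space are given in \cite{PCR}. Recent extensions of \cite{FLO} require coercivity only on a subspace. They stabilize the corresponding part of the state, or assume that the remaining part dies out by itself \cite{FLO2,LRC,Ouz}.

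A second line of work allows localized or boundary actuators. Coron and Nguyen \cite{CN} stabilized the one-dimensional heat equation in finite time by time-varying backstepping, and Xiang \cite{X} treated internal controls in any dimension; see \cite{GHMXZ,XXZ} for recent developments. These laws read the whole state, through kernels or spectral projections computed from the equation. The output feedback of \cite{SKV} uses an observer that contains a copy of the equation. For underactuated coupled systems, Kalman-type conditions characterize open-loop null controllability \cite{ABDG,LiZ}, and model-based exponential stabilizers for systems with distinct diffusivities are designed in \cite{KF}.

Our construction draws on several earlier ideas. Universal controllers that are nonlinear and give asymptotic convergence go back to \cite{Mar,LM}. For compact families of finite-dimensional plants, D.~E.~Miller \cite{Mil} showed that a linear periodic controller can evaluate polynomials in the unknown Markov parameters by probing the plant. The use of time-varying gains to overcome decentralization appears in \cite{AM}. Adjoints are computed by time reversal inside a regularized iteration in \cite{BKLS}, and the division of time into shrinking stages comes from \cite{LR}. Two obstacles are specific to our setting. Markov parameters are unbounded or undefined for a parabolic system, and for a localized actuator the values of the impulse response are operators that do not commute. We overcome the first by an analytic continuation that is uniform in the plant. We overcome the second by approximating a regularized null control with a noncommutative polynomial in the impulse response.

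We prove the following results, which to our knowledge are new.
\begin{itemize}
\item A universal law: one pointwise linear feedback with memory stabilizes in a prescribed time every analytic linear system that satisfies the symmetry condition \Hone{} and the cost condition \Htwo{} below (Theorem~\ref{main}).
\item An exact replacement for coercivity: for a self-adjoint generator and the measurement $B^*y$, laws of this form exist for every settling time if and only if the system is null controllable in every time (Theorem~\ref{colloc}). The universal law itself covers the heat equation with localized internal or boundary control (Theorem~\ref{heat}).
\item A complete answer for constant-coefficient reaction--diffusion systems sensed and actuated on a common open set: the universal law stabilizes in time $T$ every such system that any output feedback stabilizes in time $T$ (Theorem~\ref{rd}). No triangular structure is needed, and cross-diffusion is allowed.
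\end{itemize}
Unlike \cite{FLO}, we do not treat nonlinear terms or the exact rejection of persistent disturbances.

\subsection*{Notations:}
\begin{itemize}
\item Hilbert spaces are real, and $\|\cdot\|$ denotes both their norms and operator norms.
\item For a generator $A$ on $\cH$, the domain $D(A)$ carries the graph norm, and $\cH_{-1}$ is the dual of $D(A^*)$ with pivot $\cH$.
\item For $\ell\in\cX$, the vector $\ell e_b\in\cX^m$ has $b$-th component $\ell$ and all others zero. Real matrices act on powers of $\cX$ in the usual way.
\item $\Omega\subset\R^n$ is a bounded connected open set with smooth boundary, and $1_E$ is the indicator of $E$.
\item $(\varphi_j)$ is an orthonormal basis of $L^2(\Omega)$ of Dirichlet eigenfunctions, with $-\Delta\varphi_j=\lambda_j\varphi_j$.
\end{itemize}

\section{Problem Statement}
Fix integers $m,p\ge1$. A \emph{plant} is a system
\begin{equation}\label{sys}
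\frac{d}{dt}y(t)=Ay(t)+Bu(t),\qquad z(t)=Cy(t),\qquad y(0)=y_0,
\end{equation}
with state space $\cH$, input space $\cU=\cX^m$ and output space $\cY=\cX^p$, where $\cH$ and $\cX$ are Hilbert spaces. The operator $A$ generates an analytic semigroup $S(t)$, possibly unstable. The operators $C:D(A)\to\cY$ and $B:\cU\to\cH_{-1}$ are bounded, and $B$ is admissible, which means that
\[
\Phi_tu=\int_0^tS(t-s)Bu(s)\,ds
\]
is bounded from $L^2(0,t;\cU)$ to $\cH$. The solution $y(t)=S(t)y_0+\Phi_tu$ is then continuous in $\cH$ \cite{TW}. The impulse response
\[
h(t)=CS(t)B,\qquad t>0,
\]
is a $p\times m$ matrix of bounded operators $h_{ab}(t)$ on $\cX$.

Let $K(\tau)\in[1,\infty]$ be the least constant $K\ge1$ such that
\begin{align}
&\forall y_0\in\cH\ \ \exists v:\quad S(\tau)y_0+\Phi_\tau v=0,\quad \|v\|_{L^2(0,\tau)}\le K\|y_0\|,\label{con}\\
&\forall y_0\in D(A):\quad \|S(\tau)y_0\|\le K\|CS(\cdot)y_0\|_{L^2(0,\tau)},\label{obs}
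\end{align}
with $K(\tau)=\infty$ if there is none. Our two assumptions are the following.
\begin{itemize}
\item[\Hone] Each entry $h_{ab}(t)$ is self-adjoint on $\cX$, for every $t>0$.
\item[\Htwo] There is $\beta>0$ such that $K(\tau)\le\exp(\tau^{-\beta})$ for all sufficiently small $\tau$.
\end{itemize}

\begin{remark}\label{dual}
Assumption \Hone{} imposes no relation between $h_{ab}$ and $h_{ba}$. It is automatic when $\cX=\R$, that is, for finitely many scalar inputs and outputs. It also holds when $A=A^*$, $m=p=1$ and $C=B^*$. We shall use the classical duality \cite[Ch.~11]{TW}: null controllability in time $\tau$ implies \eqref{con} for some finite $K$, and \eqref{con} is equivalent to \eqref{obs} for the pair $(A^*,B^*)$, with the same constant.
\end{remark}

A \emph{sampled law} on $[0,T)$ is a feedback
\begin{equation}\label{law}
u(t)=\sum_jG_j(t)\,z(t_j).
\end{equation}
Here the times $0<t_1<t_2<\cdots<T$ are finite in number or tend to $T$. Each gain $G_j$ is a step function with values in $\R^{m\times p}$ that vanishes on $[0,t_j]$. We also require each $t_j$ to be the right endpoint of an interval on which all the gains vanish. The law is \emph{finite} if it has finitely many sampling times.

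Since the gains are numerical matrices, a given law can be connected to any plant. When $\cX=L^2(\omega)$ it reads
\[
u(t,x)=\sum_jG_j(t)\,z(t_j,x),\qquad x\in\omega .
\]
Thus all points apply the same rule, and no point has access to the measurements of another. Our goal is a single law \eqref{law} that stabilizes every plant satisfying \Hone{} and \Htwo.

\section{Main Results}
\subsection{Well-posedness of the closed loop}
\begin{theorem}\label{wp}
For every plant, every sampled law and every $y_0\in\cH$, the system \eqref{sys}, \eqref{law} has a unique solution $y\in C([0,T),\cH)$. It is linear in $y_0$. For each $T'<T$ there is $c$ such that $\|y(t)\|+\|u(t)\|\le c\|y_0\|$ on $[0,T']$. For a finite law, the solution and the bound extend to $[0,T]$.
\end{theorem}
\begin{proof}
On $[0,t_j]$ the control is a step function determined by $z(t_1),\dots,z(t_{j-1})$. It vanishes on some interval $(t_j-\delta,t_j)$, so $z(t_j)=CS(\delta)y(t_j-\delta)$, and $CS(\delta)$ is bounded. By induction, each sample is a uniquely determined bounded linear function of $y_0$. Only finitely many samples precede $T'$.
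\end{proof}

\subsection{What a sampled law can compute}
For $M\ge1$, let $\cP_M$ be the class of plants for which
\[
\|S(t)\|,\quad\|\Phi_t\|,\quad t\|AS(t)\|,\quad t\|CS(t)\|,\quad t\|S(t)B\|
\]
are all at most $M$ for $0<t\le1$. By analyticity and admissibility, every plant belongs to $\cP_M$ for all large $M$. We have
\[
h^{(n)}(t)=CS(t')\,\big(AS(t')\big)^n\,S(t')B,\qquad t'=\frac{t}{n+2},
\]
and the derivatives of $CS(t)$ factor in the same way. Hence, on $\cP_M$, both $F=h$ and $F=CS(\cdot)$ satisfy
\begin{equation}\label{der}
\|F^{(n)}(t)\|\le\Big(\frac{M(n+2)}{t}\Big)^{n+2},\qquad 0<t<1,\quad n\ge0 .
\end{equation}

Our first lemma extrapolates these functions with coefficients that do not depend on the plant.

\begin{lemma}\label{extra}
Let $M\ge1$, $s,\theta\in(0,1)$ and $\eps>0$. There are finitely many $r_j\in(0,\theta)$ and $\mu_j\in\R$ such that
\[
\Big\|F(s)-\sum_j\mu_jF(r_j)\Big\|\le\eps
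\]
for every plant in $\cP_M$, and for both $F=h$ and $F=CS(\cdot)$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of smooth real functions on $(0,1)$ that satisfy \eqref{der}, and put
\[
E(t)=(\phi(t))_{\phi\in\mathcal F}\in\ell^\infty(\mathcal F).
\]
On a compact subinterval of $(0,1)$, the right side of \eqref{der} is at most $c^{n+1}n!$ for some $c$. By Taylor's formula, $E$ is real analytic as a map into the Banach space $\ell^\infty(\mathcal F)$. A continuous linear functional that vanishes on $E(r)$ for all $r\in(0,\theta)$ therefore vanishes on $E(s)$. By the Hahn--Banach theorem, $E(s)$ lies within $\eps$ of a finite sum $\sum_j\mu_jE(r_j)$ with $r_j\in(0,\theta)$. It remains to note that $\langle F(\cdot)v,v'\rangle\in\mathcal F$ for all unit vectors $v,v'$.
\end{proof}

A \emph{word} of length $n\ge0$ is a formal product
\begin{equation}\label{word}
w=h_{a_nb_n}(s_n)\cdots h_{a_1b_1}(s_1)\,C_{a_0}S(s_0),
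\end{equation}
with fixed indices and fixed times $s_i\in(0,1)$, where $C_a$ is the $a$-th component of $C$. For each plant it defines an operator from $\cH$ to $\cX$, whose norm is bounded uniformly on $\cP_M$. A \emph{reading} of a finite law is a linear combination, with fixed real coefficients, of the components $z_a(t_j)\in\cX$ of its samples.

The next lemma is the central step. The controller can evaluate any words at the initial state, in an arbitrarily short time and with an arbitrarily small control.

\begin{lemma}\label{eval}
Let $M\ge1$ and $\sigma,\eps\in(0,1)$, and let $w_1,\dots,w_L$ be words. There are a finite law on $[0,\sigma)$ and readings $\ell_1,\dots,\ell_L$ such that, for every plant in $\cP_M$ and every $y_0$,
\[
\sup_{t<\sigma}\|u(t)\|\le\eps\|y_0\|,\qquad \|\ell_i-w_iy_0\|\le\eps\|y_0\|\quad(1\le i\le L).
\]
\end{lemma}
\begin{proof}
By linearity, take $\|y_0\|=1$. As long as $\|u\|\le1$, we have $\|y(t)\|\le2M$.

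\emph{Case 1: one word.} We use induction on the length, for all $\sigma$ and $\eps$ at once. For length zero, take $u=0$ and apply Lemma~\ref{extra} to $CS(\cdot)$.

Suppose the claim holds for $w$, and let $w'=h_{ab}(s)w$. Let $R$ bound both $\|w\|+1$ and $\|h(s)\|$ on $\cP_M$. Put $\eta=\eps/(4R)$ and $\theta=\sigma/4$. On $[0,\theta)$ use the law for $w$ with accuracy $\eta$. It gives a reading $\ell$ with
\[
\|\ell-wy_0\|\le\eta,\qquad \|\ell\|\le R .
\]
Next, feed this reading back as a pulse. For a number $\delta\in(0,\theta)$ to be chosen, set $u=\eta\,\ell e_b$ on $(3\theta-\delta,3\theta)$, and $u=0$ elsewhere in $[\theta,4\theta)$. Then $\|u\|\le\eps$ throughout. With $y_1=y(\theta)$, we have for $0<r<\theta$
\begin{align*}
z(\theta+r)&=CS(r)y_1,\\
z(3\theta+r)&=CS(2\theta+r)y_1+\eta\int_0^\delta h(r+t)(\ell e_b)\,dt .
\end{align*}

We now make three successive choices, each uniform on $\cP_M$. First, Lemma~\ref{extra} gives $r_j\in(0,\theta)$ and $\mu_j$ with $\|h(s)-\sum_j\mu_jh(r_j)\|\le\eta$. Second, by \eqref{der} with $n=1$, we can take $\delta$ so small that
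\[
\tilde h=\sum_j\frac{\mu_j}{\delta}\int_0^\delta h(r_j+t)\,dt
\quad\text{satisfies}\quad\|\tilde h-h(s)\|\le2\eta .
\]
Third, Lemma~\ref{extra}, applied at each of the times $2\theta+r_j$, gives $r_i'\in(0,\theta)$ and $\mu_i'$ with
\[
\Big\|\sum_j\mu_jCS(2\theta+r_j)-\sum_i\mu_i'CS(r_i')\Big\|\le\frac{\delta\eta^2}{2M}.
\]
Add the sampling times $\theta+r_i'$ and $3\theta+r_j$, near which the control vanishes, and define the reading
\[
\ell'=\frac1{\eta\delta}\Big(\sum_j\mu_jz_a(3\theta+r_j)-\sum_i\mu_i'z_a(\theta+r_i')\Big).
\]
Since $\|y_1\|\le2M$, the terms containing $y_1$ contribute at most $\eta$. The other terms add up to $\tilde h_{ab}\ell$. Consequently
\[
\|\ell'-w'y_0\|\le\eta+\|\tilde h-h(s)\|\,\|\ell\|+\|h(s)\|\,\|\ell-wy_0\|\le\eta+2\eta R+\eta R\le\eps .
\]

\emph{Case 2: several words.} A law can be extended by zero, so we may assume that $\sigma$ is smaller than the time $s_0$ of each word. Put $\sigma_i=(i-1)\sigma/L$. Then $w_i=\tilde w_iS(\sigma_i)$, where $\tilde w_i$ is again a word. On $[\sigma_i,\sigma_{i+1})$ run the law of Case~1 for $\tilde w_i$, with accuracy $\eta\le1/(2M)$. Induction on $i$ gives $\|y(\sigma_i)\|\le2M$ and $\|u\|\le2M\eta\le1$. Hence $\|y(\sigma_i)-S(\sigma_i)y_0\|\le2M^2\eta$, and
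\[
\|\ell_i-w_iy_0\|\le2M\eta+2M^2\eta\,\|\tilde w_i\| .
\]
The words $\tilde w_i$ do not depend on $\eta$, so a small $\eta$ gives both estimates.
\end{proof}

\subsection{Finite-time stability results for system \eqref{sys}}
We first construct one stage of the feedback. Its gains depend neither on the plant nor on the cost $K$.

\begin{lemma}\label{stage}
Let $M\ge1$, $0<\tau\le1/8$ and $0<\alpha<1$. There is a finite law on $[0,4\tau)$ with the following property. For every plant in $\cP_M$ that satisfies \Hone{} and has $K=K(\tau)<\infty$, and for every $y_0$,
\begin{align}
\|y(4\tau)\|&\le2\alpha MK^2\|y_0\|,\label{s1}\\
\|u\|_{L^2(0,4\tau)}&\le2MK\|y_0\|,\label{s2}\\
\sup_{t<4\tau}\|u(t)\|&\le5M^3K\alpha^{-1}\tau^{-2}\|y_0\|.\label{s3}
\end{align}
\end{lemma}
\begin{proof}
Take $\|y_0\|=1$.

\emph{Step 1: an ideal control.} Suppose that $u(\tau+s)=v(s)$ for $0<s<\tau$, and that $u=0$ at all other times. For $0<t<\tau$ we then have $z(3\tau+t)=(\cO y_0+\cG v)(t)$, where
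\[
(\cO y_0)(t)=CS(3\tau+t)y_0,\qquad(\cG v)(t)=\int_0^\tau h(2\tau+t-s)v(s)\,ds .
\]
We regard $\cO$ and $\cG$ as operators from $\cH$ and $L^2(0,\tau;\cU)$ into $L^2(0,\tau;\cY)$. Their norms are bounded uniformly on $\cP_M$. The functional $\alpha^2\|v\|^2+\|\cO y_0+\cG v\|^2$ is minimized by
\begin{equation}\label{tik}
v_*=-\cG^*(\alpha^2+\cG\cG^*)^{-1}\cO y_0 .
\end{equation}
By \eqref{con} applied to $S(\tau)y_0$, some $v$ with $\|v\|\le MK$ gives $y(2\tau)=0$, and hence $\cO y_0+\cG v=0$. Comparing with this $v$ yields
\begin{equation}\label{res}
\|v_*\|\le MK,\qquad\|\cO y_0+\cG v_*\|\le\alpha MK .
\end{equation}
Let $u_*$ and $y_*$ be the control and the state associated with $v_*$. Since $y_*(3\tau)\in D(A)$, inequalities \eqref{obs} and \eqref{res} give
\begin{equation}\label{ideal}
\|y_*(4\tau)\|\le\alpha MK^2 .
\end{equation}
By \eqref{der}, $\|h\|\le4M^2\tau^{-2}$ on $[\tau,3\tau]$. Therefore
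\begin{equation}\label{sup}
\sup_s\|(\cG^*\psi)(s)\|\le4M^2\tau^{-2}\|\psi\|_{L^2}.
\end{equation}
The optimality condition $\alpha^2v_*=-\cG^*(\cO y_0+\cG v_*)$ now shows that
\begin{equation}\label{idealsup}
\sup_t\|u_*(t)\|\le4M^3K\alpha^{-1}\tau^{-2}.
\end{equation}

\emph{Step 2: approximation by words.} The spectra of the self-adjoint operators $\cG\cG^*$ lie in one compact interval $[0,c]$ for all plants in $\cP_M$. Approximate $(\alpha^2+\lambda)^{-1}$ uniformly on this interval by a real polynomial $P(\lambda)$. By \eqref{tik}, \eqref{sup} and the spectral theorem, $P$ can be chosen independently of the plant so that
\[
v_1=-\cG^*P(\cG\cG^*)\cO y_0\quad\text{satisfies}\quad\sup_s\|v_1(s)-v_*(s)\|\le\alpha/3 .
\]
Assumption \Hone{} gives
\[
(\cG^*\psi)_b(s)=\sum_{a=1}^p\int_0^\tau h_{ab}(2\tau+t-s)\,\psi_a(t)\,dt .
\]
It follows that each component of $(\cG^*(\cG\cG^*)^n\cO y_0)(s)$ is a finite sum of integrals, over $[0,\tau]^{2n+1}$, of words applied to $y_0$. The times in these words lie in $[\tau,4\tau]$ and are affine functions of $s$ and of the integration variables. By \eqref{der}, the words are Lipschitz in all these variables in operator norm, uniformly on $\cP_M$.

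Replace the integrals by Riemann sums and round $s$ to a grid. For a sufficiently fine mesh, independent of the plant, we obtain a step function $v_2$ with $\sup_s\|v_2(s)-v_1(s)\|\le\alpha/3$. On each step, each component of $v_2$ is a linear combination of $w_1y_0,\dots,w_Ly_0$. The words $w_i$ and the coefficients depend only on $M,\tau,\alpha,m,p$.

\emph{Step 3: the law.} On $[0,\tau)$ apply Lemma~\ref{eval} to $w_1,\dots,w_L$ with accuracy $\eps$. On $(\tau,2\tau)$ apply the control $v_2(\cdot-\tau)$, with each $w_iy_0$ replaced by its reading $\ell_i$. Afterwards apply zero. This is a finite law. For $\eps$ small enough in terms of $\alpha$ and the coefficients of Step~2,
\[
\sup_{t<4\tau}\|u(t)-u_*(t)\|\le\alpha .
\]
Thus $\|u-u_*\|_{L^2}\le\alpha$ and $\|y(4\tau)-y_*(4\tau)\|\le M\alpha$. Estimates \eqref{s1}, \eqref{s2} and \eqref{s3} follow from \eqref{ideal}, \eqref{res} and \eqref{idealsup}, respectively.
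\end{proof}

We now concatenate the stages.

\begin{theorem}\label{main}
For every $T>0$ and $m,p\ge1$, there is a sampled law on $[0,T)$, depending only on $T$, $m$ and $p$, with the following property. For every plant that satisfies \Hone{} and \Htwo{} there is a constant $c$ such that
\begin{equation}\label{decay}
\|y(t)\|+\|u(t)\|\le c\,e^{-1/(T-t)}\,\|y_0\|,\qquad0\le t<T,\quad y_0\in\cH .
\end{equation}
In particular, with $u=0$ after time $T$, the origin is Lyapunov stable from the initial time $0$, and $y(t)=0$ for all $t\ge T$.
\end{theorem}
\begin{proof}
We may assume $T\le1$, since otherwise we can keep $u=0$ until time $T-1$. For $k\ge1$ set
\[
T_k=T\Big(1-\frac1k\Big),\qquad\tau_k=\frac{T}{4k(k+1)},\qquad\gamma_k=e^{\sqrt k}.
\]
Then $T_{k+1}-T_k=4\tau_k$ and $\tau_k\le1/8$. On $[T_k,T_{k+1})$ use the law of Lemma~\ref{stage}, shifted in time, with
\[
M=k,\qquad\tau=\tau_k,\qquad\alpha=e^{-\gamma_k}.
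\]
This defines the feedback.

Fix a plant that satisfies \Hone{} and \Htwo. For all large $k$ it belongs to $\cP_k$, and $\log K(\tau_k)=O(k^{2\beta})=o(\gamma_k)$. By Lemma~\ref{stage} and the bounds defining $\cP_k$, there is $k_0$ such that, for $k\ge k_0$ and $T_k\le t<T_{k+1}$,
\[
\|y(T_{k+1})\|\le e^{-\gamma_k/2}\|y(T_k)\|,\qquad\|y(t)\|+\|u(t)\|\le e^{2\gamma_k}\|y(T_k)\| .
\]
Since $\gamma_{k-1}/\gamma_k\to1$, we have $\sum_{j=k_0}^{k-1}\gamma_j\ge6\gamma_k$ for all large $k$. For such $k$,
\[
\|y(t)\|+\|u(t)\|\le e^{-\gamma_k}\|y(T_{k_0})\|,\qquad T_k\le t<T_{k+1}.
\]
On this interval $1/(T-t)\le(k+1)/T$, which is at most $\gamma_k$ for large $k$. Theorem~\ref{wp} bounds $y(T_{k_0})$ and covers the finitely many remaining stages. This proves \eqref{decay}. Finally, $u$ is bounded, so $y$ is continuous at $T$ and $y(T)=0$.
\end{proof}

If the gains may depend on the cost, no growth condition on $K$ is needed. In the self-adjoint collocated case this gives an exact criterion.

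\begin{theorem}\label{colloc}
Consider a plant with $A=A^*$, $m=p=1$ and $C=B^*$. The following are equivalent.
\begin{enumerate}
\item The pair $(A,B)$ is null controllable in every positive time.
\item For every $T>0$ there is a sampled law $u(t)=\sum_jG_j(t)B^*y(t_j)$, with real scalar gains, such that $u\in L^2(0,T;\cU)$ and $y(T)=0$ for every $y_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 1. Assume 1, and take $T\le1$ as before. By Remark~\ref{dual}, \Hone{} holds and the numbers $K_k=K(\tau_k)$ are finite. Fix $M$ such that the plant lies in $\cP_M$. On $[T_k,T_{k+1})$ use Lemma~\ref{stage} with $\alpha=(4MK_k^2K_{k+1})^{-1}$. By \eqref{s1},
\[
K_{k+1}\|y(T_{k+1})\|\le\tfrac12\|y(T_k)\|\le2^{-k}\|y_0\| .
\]
By \eqref{s2}, the $L^2$ norms of $u$ on the stages are summable. So $y$ is continuous at $T$, and $y(T)=\lim_ky(T_k)=0$.
\end{proof}

\begin{remark}
Assumption \Hone{} cannot be dropped from Theorem~\ref{main}. Let $\cH=\cX=\ell^2(\mathbb Z)$, $A=0$ and $C=I$, and let $B$ be the bilateral shift. Then \Htwo{} holds. Any sampled law gives $y(t)=P_t(B)y_0$, where $P_t$ is a polynomial with $P_t(0)=1$. If $y_0$ is a coordinate vector, then $\|y(t)\|\ge1$ for all $t<T$.
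\end{remark}

\begin{remark}
Each stage uses only its own samples. Hence the conclusion $y(T)=0$ of Theorem~\ref{main} survives any bounded input disturbance or measurement error that ceases before time $T$. We make no such claim for perturbations that persist up to $T$. For a fixed plant, one can instead repeat periodically a single stage with $2\alpha MK^2<1$. This gives any prescribed exponential decay rate with finitely many gains, and by linearity bounded perturbations then produce a bounded state.
\end{remark}

\subsection{Application: Heat equation}
Let $d>0$ and $q\in L^\infty(\Omega)$. Let $\chi\in L^\infty(\Omega)$, with $|\chi|$ bounded away from zero on some ball, and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. We consider internal control,
\begin{equation}\label{h1}
y_t=d\Delta y+q(x)y+\chi(x)u,\qquad y|_{\partial\Omega}=0,\qquad z=\chi y,
\end{equation}
and boundary control,
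\begin{equation}\label{h2}
y_t=d\Delta y+q(x)y,\qquad d\,\partial_\nu y=1_\Gamma u,\qquad z=y|_\Gamma .
\end{equation}

\begin{theorem}\label{heat}
The law of Theorem~\ref{main} with $m=p=1$ gives \eqref{decay} for both \eqref{h1} and \eqref{h2}, for all $y_0\in L^2(\Omega)$ and for all $n,\Omega,d,q,\chi,\Gamma$ as above.
\end{theorem}
\begin{proof}
Take $\cH=L^2(\Omega)$, with $\cX=L^2(\Omega)$ for \eqref{h1} and $\cX=L^2(\Gamma)$ for \eqref{h2}. In both cases $A$ is self-adjoint and bounded above, and $C=B^*$. For \eqref{h2}, admissibility follows from the energy estimate and the trace inequality. By Remark~\ref{dual}, it suffices to prove \eqref{con} with $K=e^{c/\tau}$ for $\tau\le1$.

The heat equation with a bounded potential is null controllable from any interior ball at cost $e^{c/\tau}$. This is proved in \cite{FZ} for Dirichlet conditions and in \cite{FGGP} for Neumann conditions. The first result settles \eqref{h1}.

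For \eqref{h2} we use the usual extension argument. Enlarge $\Omega$ across $\Gamma$ to a smooth domain $\tilde\Omega$, and extend $q$ by zero. Let the state evolve freely for time $\tau/2$, and extend it to an element of $H^1(\tilde\Omega)$ of norm at most $c\tau^{-1/2}\|y_0\|$. Steer this element to zero in time $\tau/2$, under Neumann conditions, from a ball in $\tilde\Omega\setminus\overline\Omega$. The resulting solution is bounded in $L^2(\tau/2,\tau;H^2(\tilde\Omega))$ by $e^{c'/\tau}\|y_0\|$. Its flux through $\Gamma$ is the required control.
\end{proof}

\begin{remark}
The laws of \cite{FLO} cannot give this result. Suppose that $\chi$ vanishes on a ball, and that the feedback satisfies $\chi uy\le0$ pointwise, as both of those laws do. A positive initial state of \eqref{h1} then stays nonnegative. On that ball it dominates the uncontrolled Dirichlet solution, so it never vanishes.
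\end{remark}

\subsection{Application: Coupled reaction--diffusion systems}
Let $\omega\subset\Omega$ be open and nonempty. For $y(t,x)\in\R^N$ consider
\begin{equation}\label{rds}
y_t=D\Delta y+Qy+1_\omega B_0u,\qquad y|_{\partial\Omega}=0,\qquad z=C_0y|_\omega .
\end{equation}
The matrices $D,Q\in\R^{N\times N}$, $B_0\in\R^{N\times m}$ and $C_0\in\R^{p\times N}$ are constant, and the eigenvalues of $D$ have positive real parts. Put $A_j=Q-\lambda_jD$. The law of Theorem~\ref{main} depends on none of these matrices, nor on $N$, $\Omega$ or $\omega$.

\begin{theorem}\label{rd}
For every $T>0$, the following are equivalent.
\begin{enumerate}
\item For every $j$, the pair $(A_j,B_0)$ is controllable and the pair $(C_0,A_j)$ is observable.
\item The law of Theorem~\ref{main} gives \eqref{decay} for \eqref{rds}.
\item Some feedback that determines $u$ from $z$, possibly nonlinear, nonlocal and designed from the model, has the following property: closed-loop solutions with $u\in L^2_{\rm loc}([0,T);\cU)$ exist for every $y_0\in L^2(\Omega)^N$, and all of them tend to zero as $t\to T$.
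\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 3.

\emph{Step 1: 3 implies 1.} If $(A_j,B_0)$ is not controllable, there is $\zeta\ne0$ with $\zeta^\top e^{tA_j}B_0=0$ for all real $t$. Then
\[
\zeta^\top e^{-tA_j}\int_\Omega y(t,x)\varphi_j(x)\,dx
\]
is constant in time, whatever the control. So the state $\zeta\varphi_j$ cannot be driven to zero.

If $(C_0,A_j)$ is not observable, there is $\xi\neq0$ with $C_0e^{tA_j}\xi=0$ for all $t$. Adding $e^{tA_j}\xi\varphi_j$ to a closed-loop solution leaves $z$ unchanged, and so gives another closed-loop solution. The two cannot both tend to zero as $t\to T$.

\emph{Step 2: the system satisfies \Hone.} Take $\cH=L^2(\Omega)^N$ and $\cX=L^2(\omega)$. By Lyapunov's theorem, $D$ is coercive for a suitable inner product on $\R^N$. Hence $A=D\Delta+Q$ generates an analytic semigroup, and for some $\nu>0$,
\begin{equation}\label{high}
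\|e^{tA_j}\|\le ce^{-\nu\lambda_jt},\qquad0\le t\le1 .
\end{equation}
The operators $B$ and $C$ are bounded, and
\[
h_{ab}(t)\phi=\sum_j(C_0e^{tA_j}B_0)_{ab}\,\langle\phi,\varphi_j\rangle_{L^2(\omega)}\,\varphi_j|_\omega .
\]
This operator is self-adjoint because its coefficients are real numbers.

\emph{Step 3: 1 implies \Htwo.} Observability of such systems is studied in \cite{ABDG,LiZ}. We include a proof, by the method of \cite{LR,LMil}, in order to track the dependence on $\tau\le1$. Below, $c$ denotes constants independent of $j$, $\tau$ and $\Lambda$.

Let $\xi\in\R^N$ and $\theta=\tau/(1+\|A_j\|)$. By the Cayley--Hamilton theorem, the components of $\phi(s)=C_0e^{s\theta A_j}\xi$ solve a monic linear differential equation of order $N$ whose coefficients are bounded by $2^N$. Compactness of the sets of such coefficients and of unit Cauchy data gives $\sum_{i<N}|\phi^{(i)}(0)|^2\le c\int_0^1|\phi|^2ds$. Hence
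\[
\theta^{2N-1}\,\xi^\top W(\lambda_j)\xi\le c\int_0^\tau|C_0e^{tA_j}\xi|^2dt,
\qquad W(\lambda_j)=\sum_{i=0}^{N-1}(C_0A_j^i)^\top C_0A_j^i .
\]
The entries of $W(\lambda)$ are polynomials in $\lambda$. Its determinant is positive at every $\lambda_j$, and $\lambda_j\to\infty$, so $\inf_j\det W(\lambda_j)>0$. Thus $\|W(\lambda_j)^{-1}\|$ grows at most polynomially in $\lambda_j$.

We now use the spectral inequality \cite{LR,LeZ}: every linear combination $f$ of the $\varphi_j$ with $\lambda_j\le\Lambda$ satisfies $\|f\|_{L^2(\Omega)}\le ce^{c\sqrt\Lambda}\|f\|_{L^2(\omega)}$. Let $\Pi$ be the projection onto these modes. Summing over $j$ and applying this inequality to the components of $C_0S(t)\Pi y$, we obtain
\[
\|\Pi y\|\le c\tau^{-N}e^{c\sqrt\Lambda}\,\|CS(\cdot)\Pi y\|_{L^2(0,\tau)} .
\]
Apply this to $S(\tau/2)y$ on an interval of length $\tau/2$, bound the other modes by \eqref{high}, and take $\Lambda=\tau^{-4}$. For some $\kappa>0$ this gives
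\begin{equation}\label{interp}
e^{-\kappa/\tau^2}\|S(\tau)y\|\le\|CS(\cdot)y\|_{L^2(0,\tau)}+e^{-\nu/(2\tau^3)}\|y\| .
\end{equation}
Let $\tau_0\le1$ be any number so small that $e^{4\kappa/\tau^2-\nu/(2\tau^3)}\le1/2$ for all $\tau\le\tau_0$. Put
\[
Z=\sup_{0<\tau\le\tau_0}e^{-\kappa/\tau^2}\|S(2\tau)y_0\|<\infty .
\]
For $\tau\le\tau_0$ we have $\|S(\tau)y_0\|\le e^{4\kappa/\tau^2}Z$. So \eqref{interp} with $y=S(\tau)y_0$ yields $Z\le\|CS(\cdot)y_0\|_{L^2(0,2\tau_0)}+Z/2$. Consequently
\[
\|S(2\tau_0)y_0\|\le2e^{\kappa/\tau_0^2}\,\|CS(\cdot)y_0\|_{L^2(0,2\tau_0)},
\]
which is \eqref{obs}. The same argument for $(D^\top,Q^\top,B_0^\top)$ gives \eqref{con} by duality. Thus \Htwo{} holds with $\beta=3$, and Theorem~\ref{main} shows that 1 implies 2.
\end{proof}

\section{Conclusions}
One linear feedback with memory, fixed by the settling time and the numbers of channels, stabilizes in finite time every analytic linear plant that satisfies \Hone{} and \Htwo. It needs no model and no communication between points, because small probing signals make the plant itself carry out the required nonlocal computation. For the reaction--diffusion systems \eqref{rds}, it succeeds whenever any output feedback does.

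The theorem is an existence result, and we have not estimated the size of the gains or the number of samples. Finding how small they can be is the natural next question. Such estimates would also be the first step toward semilinear equations and toward perturbations that persist up to the settling time.

\end{document}
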